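\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\TMT}{T_{\rm MT}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}

\title{A Short Proof of Linear Convergence for Resolvent Splitting\\ with Minimal Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

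\begin{document}
\maketitle

\begin{abstract}
The resolvent splitting of Malitsky and Tam finds a zero of the sum of $n$ maximally monotone operators. Simi and Tam proved that it converges linearly when the first $n-1$ operators are Lipschitz continuous and either the last operator, or each of the others, is strongly monotone. We give a short, self-contained proof of their theorem. The resolvent steps are rewritten as partial sums, after which a summation by parts gives a descent inequality and the triangle inequality gives an error bound. The proof has no case distinction and no auxiliary weights, and it needs strong monotonicity only of the sum. As a by-product, we obtain a contraction factor with the optimal order of dependence on $n$.
\end{abstract}

\noindent\textbf{Keywords.} Resolvent splitting, minimal lifting, linear convergence, error bound

\noindent\textbf{MSC2020.} 47H05, 47H09, 65K10, 90C30

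\section{Introduction}
Given $n\geq2$ maximally monotone operators $A_1,\dots,A_n$ on a real Hilbert space $\Hs$, we study the problem
\begin{equation}\label{eq:problem}
  \text{find }x\in\Hs\text{ such that }0\in S(x),\quad\text{where }S:=A_1+\dots+A_n.
\end{equation}
Our concern is the situation in which at most one operator fails to be Lipschitz continuous, as in the following example.

\begin{example}[{\cite[Section~4]{ST}}]\label{ex:pd}
Let $C$ be a bounded linear operator between Hilbert spaces, and let $f_i,g_i$ be proper, closed and convex for $2\leq i\leq n$. Write $\Box$ for infimal convolution and $g_i^*$ for the conjugate of $g_i$. The primal-dual system associated with minimizing $\sum_{i=2}^nf_i(u)+(g_2\Box\cdots\Box g_n)(Cu)$ is \eqref{eq:problem} with
$$A_1(u,v)=(C^*v,-Cu),\qquad A_i(u,v)=\partial f_i(u)\times\partial g_i^*(v)\quad(2\leq i\leq n).$$
If $f_i$ and $g_i^*$ have Lipschitz gradients for $i<n$, then $A_1,\dots,A_{n-1}$ are Lipschitz continuous. If $\sum_if_i$ and $\sum_ig_i^*$ are strongly convex, then $S$ is strongly monotone.
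\end{example}

For $n=2$, the classical method for \eqref{eq:problem} is the \emph{Douglas--Rachford algorithm} \cite{LM}, which accesses each operator through its resolvent $J_{A_i}:=(\Id+A_i)^{-1}$. Linear rates under Lipschitz continuity and strong monotonicity can be found in \cite{DP,Gis,LM,MV}. Malitsky and Tam \cite{MT} extended the method to arbitrary $n$ using only $n-1$ copies of $\Hs$. For $\gamma\in(0,1)$, their \emph{resolvent splitting with minimal lifting} is the iteration $\bz^{k+1}=\TMT(\bz^k)$ on $\Hs^{n-1}$, where
\begin{equation}\label{eq:T}
  \TMT(\bz):=\bz-\gamma\bd,\qquad \bd:=(x_1-x_2,\;x_2-x_3,\;\dots,\;x_{n-1}-x_n),
\end{equation}
and the \emph{shadow} $\bx=(x_1,\dots,x_n)$ of $\bz=(z_1,\dots,z_{n-1})$ is computed from
\begin{equation}\label{eq:x}
\left\{\begin{aligned}
 x_1&=J_{A_1}(z_1),\\
 x_i&=J_{A_i}(z_i+x_{i-1}-z_{i-1})\qquad(1<i<n),\\
 x_n&=J_{A_n}(x_1+x_{n-1}-z_{n-1}).
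\end{aligned}\right.
\end{equation}
Simi and Tam \cite[Theorem~3.6]{ST} showed that $(\bz^k)$ converges $R$-linearly to the unique fixed point of $\TMT$, and each component of its shadow to the unique solution of \eqref{eq:problem}, provided that $A_1,\dots,A_{n-1}$ are $L$-Lipschitz and
\begin{enumerate}[(a)]
 \item $A_n$ is $\mu$-strongly monotone, or
 \item $A_1,\dots,A_{n-1}$ are $\mu$-strongly monotone.
\end{enumerate}
Their proof, the only one known to us, shows that $\TMT$ is a contraction. It first rederives the averagedness inequality of \cite{MT} with extra strong monotonicity terms. It then estimates $\bz$ in terms of $\bx$ through a chain of Young inequalities with recursively constructed weights. Finally, it treats (a) and (b) separately, using a second such chain for (a); see \cite[Lemmas~3.2--3.4]{ST}.

The aim of this note is to give a simpler proof, in which $\bz$ is compared only with the fixed point. The idea is as follows. If the step $\bd$ is small, then $x_1,\dots,x_n$ nearly agree. Hence $x_n$ nearly solves \eqref{eq:problem}, and so every $x_i$ is close to the solution. Since $\bz$ is an explicit Lipschitz function of $\bx$, it is close to the fixed point. This error bound turns the ordinary descent inequality into a linear rate. Both chains of weights disappear, and so does the distinction between (a) and (b), because strong monotonicity is applied only to $S$.

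The principle that averagedness and an error bound imply linear convergence is well known \cite{BNP,LFP}. Atenas, Simi and Tam \cite{AST} developed it for variable stepsize methods, including a variant of \eqref{eq:T}. The closest precedent for our argument is due to Shen and Pan \cite[Theorem~3.3(c)]{SP}. They derived a local error bound for the Douglas--Rachford algorithm in finite dimensions from Lipschitz continuity of one operator and metric subregularity of the sum. Lemma~\ref{lem:error} carries their reasoning over to $n$ operators. What makes this possible is a partial-sum description of \eqref{eq:x}, which is used at fixed points in the proof of \cite[Lemma~4.2]{MT} and which we use at every point. The descent inequality is a case of \cite[Lemma~4.3]{MT}. We reprove it in three lines, in the spirit of the matrix and graph Laplacian treatments in \cite{BCN,Tam}.

Section~\ref{s:prelim} collects two standard facts. Section~\ref{s:main} contains the whole proof of the main result, Theorem~\ref{thm:main}. Section~\ref{s:contraction}, which is not needed for that proof, recovers the contraction property from the same identities. Section~\ref{s:conclusions} closes with an open question.

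\section{Preliminaries}\label{s:prelim}
Products of $\Hs$ carry the norm $\|\bz\|^2=\sum_i\|z_i\|^2$. The sets of zeros and of fixed points of an operator $A$ are written $\zer A$ and $\Fix A$. An operator $A\colon\Hs\setto\Hs$ satisfying
$$\langle x-y,u-v\rangle\geq\mu\|x-y\|^2\quad\text{whenever }u\in A(x),\ v\in A(y)$$
is called \emph{monotone} if $\mu=0$ and \emph{$\mu$-strongly monotone} if $\mu>0$. A monotone operator is \emph{maximally monotone} if it has no proper monotone extension. Lipschitz operators are understood to be single-valued and everywhere defined, and a \emph{$\rho$-contraction} is a $\rho$-Lipschitz operator with $\rho<1$. A sequence $(y^k)$ converges \emph{$R$-linearly} to $y$ if $\|y^k-y\|=O(r^k)$ for some $r\in(0,1)$.

\begin{theorem}[Minty]\label{thm:minty}
A monotone operator $A\colon\Hs\setto\Hs$ is maximally monotone if and only if $\Id+A$ is surjective. In that case, $J_A\colon\Hs\to\Hs$ is $1$-Lipschitz.
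\end{theorem}
\begin{proof}
See \cite[Theorem~21.1 and Corollary~23.11]{BC}.
\end{proof}

In \cite{ST}, a strongly monotone operator $A$ is assumed to be maximal among $\mu$-strongly monotone operators, which means that $A-\mu\Id$ is maximally monotone. Such an $A$ is maximally monotone, since Theorem~\ref{thm:minty} applied to $(A-\mu\Id)/(1+\mu)$ shows that $\Id+A$ is surjective.

We also need to know that \eqref{eq:problem} is solvable. This is standard, and we include the usual argument for completeness.

\begin{proposition}\label{prop:zero}
If $A$ is maximally monotone, $B$ is Lipschitz and $A+B$ is $\mu$-strongly monotone, then $A+B$ has exactly one zero.
\end{proposition}
\begin{proof}
After multiplying $A$, $B$ and $\mu$ by a small positive number, we may assume that $B$ is a contraction. For each $y\in\Hs$, Banach's fixed-point theorem applied to $x\mapsto J_A(y-B(x))$ gives a unique point $x=:R(y)$ with $y-x\in(A+B)(x)$. By strong monotonicity, $R$ is a $\frac1{1+\mu}$-contraction, so $\zer(A+B)=\Fix R$ is a singleton.
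\end{proof}

\section{Linear Convergence of Resolvent Splitting via an Error Bound}\label{s:main}
From now on, $n\geq2$, $\gamma\in(0,1)$ and $A_1,\dots,A_n$ are maximally monotone. The following hypothesis covers both (a) and (b), since adding a monotone operator preserves $\mu$-strong monotonicity.

\begin{assumption}\label{ass}
The operators $A_1,\dots,A_{n-1}$ are $L$-Lipschitz, and $S=\sum_{i=1}^nA_i$ is $\mu$-strongly monotone.
\end{assumption}

Under this assumption, we write
$$K:=1+(n-1)L,\qquad \kappa:=(n-1)K(1+K/\mu).$$
Our first step is to solve \eqref{eq:x} for $\bz$.

\begin{lemma}\label{lem:sums}
A point $\bx\in\Hs^n$ is the shadow of $\bz\in\Hs^{n-1}$ if and only if there are $a_i\in A_i(x_i)$, $1\leq i\leq n$, with
\begin{equation}\label{eq:sums}
  z_i=x_i+a_1+\dots+a_i\quad(1\leq i<n),\qquad a_1+\dots+a_n=x_1-x_n.
\end{equation}
\end{lemma}
\begin{proof}
Since $x=J_A(y)$ means $y-x\in A(x)$, the system \eqref{eq:x} says that $a_i\in A_i(x_i)$ for the vectors
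$$a_1=z_1-x_1,\qquad a_i=(z_i-x_i)-(z_{i-1}-x_{i-1})\quad(1<i<n),\qquad a_n=(x_1-x_n)-(z_{n-1}-x_{n-1}).$$
These $n$ equations are equivalent to their partial sums, which are \eqref{eq:sums}.
\end{proof}

In the next two lemmas, $\bz\in\Hs^{n-1}$ is arbitrary and $\bd$, $\bx$, $a_i$ are as in \eqref{eq:T}--\eqref{eq:sums}. Both lemmas assume that $0\in A_i(0)$ for all $i$, which will be arranged by a translation.

\begin{lemma}[Descent]\label{lem:descent}
If $0\in A_i(0)$ for all $i$, then $\|\TMT(\bz)\|^2\leq\|\bz\|^2-\gamma(1-\gamma)\|\bd\|^2$.
\end{lemma}
\begin{proof}
Substitute for $z_i$ from \eqref{eq:sums}, collect the terms containing each $a_j$, and then use $\sum_ja_j=x_1-x_n$:
\begin{equation}\label{eq:identity}
\begin{aligned}
 \langle\bz,\bd\rangle
 &=\sum_{i=1}^{n-1}\langle x_i,x_i-x_{i+1}\rangle+\sum_{j=1}^{n}\langle a_j,x_j-x_n\rangle\\
 &=\sum_{i=1}^{n-1}\langle x_i,x_i-x_{i+1}\rangle+\langle x_n,x_n-x_1\rangle+\sum_{j=1}^{n}\langle a_j,x_j\rangle\\
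 &=\frac12\|\bd\|^2+\frac12\|x_n-x_1\|^2+\sum_{j=1}^{n}\langle a_j,x_j\rangle.
\end{aligned}
\end{equation}
The last step sums $2\langle p,p-q\rangle=\|p-q\|^2+\|p\|^2-\|q\|^2$ around the cycle $x_1,\dots,x_n,x_1$. Monotonicity gives $\langle a_j,x_j\rangle\geq0$, so $2\langle\bz,\bd\rangle\geq\|\bd\|^2$. The claim follows on expanding $\|\bz-\gamma\bd\|^2$.
\end{proof}

\begin{lemma}[Error bound]\label{lem:error}
If Assumption~\ref{ass} holds and $0\in A_i(0)$ for all $i$, then $\|\bz\|\leq\kappa\|\bd\|$.
\end{lemma}
\begin{proof}
Put $\delta:=\max_i\|x_i-x_n\|$, so that $\delta\leq\sum_{i<n}\|x_i-x_{i+1}\|\leq\sqrt{n-1}\,\|\bd\|$. By the last equation in \eqref{eq:sums}, the set $S(x_n)$ contains the vector
$$v:=a_n+\sum_{i=1}^{n-1}A_i(x_n)=x_1-x_n+\sum_{i=1}^{n-1}\bigl(A_i(x_n)-A_i(x_i)\bigr).$$
As $0\in S(0)$, strong monotonicity gives $\mu\|x_n\|\leq\|v\|\leq K\delta$. Hence $\|x_j\|\leq(1+K/\mu)\delta$ for every $j$. Since $\|a_j\|\leq L\|x_j\|$ for $j<n$, the other equations in \eqref{eq:sums} give $\|z_i\|\leq K(1+K/\mu)\delta$ for every $i$. Thus $\|\bz\|\leq\sqrt{n-1}\,K(1+K/\mu)\delta\leq\kappa\|\bd\|$.
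\end{proof}

Combining the two estimates gives our main result, which contains \cite[Theorem~3.6]{ST}.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\gamma\in(0,1)$. Let $A_1,\dots,A_n$ be maximally monotone and satisfy Assumption~\ref{ass}, as they do in cases (a) and (b). Then $S$ has a unique zero $x^*$ and $\TMT$ has a unique fixed point $\bz^*$. Moreover, for every $\bz^0\in\Hs^{n-1}$, the iterates $\bz^{k+1}=\TMT(\bz^k)$ and their shadows $\bx^k$ satisfy:
\begin{enumerate}[(i)]
 \item $\|\bz^k-\bz^*\|\leq\beta^k\|\bz^0-\bz^*\|$ for all $k$, where $\beta:=\sqrt{1-\gamma(1-\gamma)/\kappa^2}\in(0,1)$.
 \item $(\bx^k)$ converges $R$-linearly to $\bx^*:=(x^*,\dots,x^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:zero}, $S$ has a unique zero $x^*$. Choose $a_i^*\in A_i(x^*)$ with $\sum_{i=1}^na_i^*=0$, and set $z_i^*:=x^*+a_1^*+\dots+a_i^*$ for $i<n$. Then $\bz^*$, $\bx^*$ and $(a_i^*)$ solve the linear system \eqref{eq:sums}, so they may be subtracted from any other solution. By Lemma~\ref{lem:sums}, replacing $A_i$ with $A_i(\cdot+x^*)-a_i^*$ and $\bz$ with $\bz-\bz^*$ therefore replaces $\bx$ with $\bx-\bx^*$ and $\TMT(\bz)$ with $\TMT(\bz)-\bz^*$. The hypotheses are unchanged, so we may assume that $x^*=0$, $\bz^*=0$ and $0\in A_i(0)$ for all $i$.

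(i):~Lemmas~\ref{lem:descent} and~\ref{lem:error} give
$$\|\TMT(\bz)\|^2\leq\|\bz\|^2-\gamma(1-\gamma)\|\bd\|^2\leq\beta^2\|\bz\|^2\qquad\forall\bz\in\Hs^{n-1}.$$
Hence $\Fix\TMT=\{0\}$ and $\|\bz^k\|\leq\beta^k\|\bz^0\|$.

(ii):~The map $\bz\mapsto\bx$ sends $0$ to $0$. It is Lipschitz, because \eqref{eq:x} builds it from finitely many sums, differences and resolvents. So (ii) follows from (i).
\end{proof}

\begin{remark}
Assumption~\ref{ass} is strictly weaker than ``(a) or (b)'', and it does not force $\TMT$ to be a contraction. Take $n=2$, $\Hs=\mathbb{R}$, $A_1(x)=\max\{x,0\}$ and $A_2(x)=\min\{x,0\}-1$. Then $S(x)=x-1$, so Theorem~\ref{thm:main} applies. However, each $z\in(-1,0)$ has shadow $(z,z+1)$, so $\TMT(z)=z+\gamma$ on this interval.
\end{remark}

\section{Contractivity of the Fixed Point Operator}\label{s:contraction}
Although Theorem~\ref{thm:main} bypasses the contraction property \cite[Lemma~3.4]{ST}, that property also follows quickly from \eqref{eq:sums} and \eqref{eq:identity}. One strongly monotone operator, in any position, is enough.

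\begin{proposition}\label{prop:contraction}
Suppose that $A_1,\dots,A_{n-1}$ are $L$-Lipschitz and that $A_m$ is $\mu$-strongly monotone for some $m\in\{1,\dots,n\}$. Then $\TMT$ is a $\rho$-contraction, where
$$\rho^2:=1-\frac{\gamma}{(n-1)K^2c},\qquad c:=\frac1{2\mu}+\frac{n-1}{1-\gamma}.$$
\end{proposition}
\begin{proof}
Take two points of $\Hs^{n-1}$, and let $\bz$, $\bx$, $\bd$, $a_i$ now stand for the differences of the corresponding quantities. These differences satisfy \eqref{eq:sums}, and hence \eqref{eq:identity}. Since $\langle a_j,x_j\rangle\geq0$ for all $j$ and $\langle a_m,x_m\rangle\geq\mu\|x_m\|^2$, we get
$$\|\bz-\gamma\bd\|^2\leq\|\bz\|^2-\gamma E,\quad\text{where }E:=2\mu\|x_m\|^2+(1-\gamma)\|\bd\|^2.$$
The triangle and Cauchy--Schwarz inequalities give $\|x_j\|\leq\|x_m\|+\sqrt{n-1}\,\|\bd\|\leq\sqrt{cE}$ for every $j$. Then \eqref{eq:sums} yields $\|z_i\|\leq K\sqrt{cE}$, so $\|\bz\|^2\leq(n-1)K^2cE$. Therefore $\|\bz-\gamma\bd\|\leq\rho\|\bz\|$.
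\end{proof}

\begin{remark}\label{rem:order}
Fix $\gamma$, $\mu$ and $L>0$. Then $1-\rho^2$ has order $n^{-4}$. By comparison, the weights $\epsilon_{i+1}=\sqrt{2-1/\epsilon_i}$ chosen in \cite[Lemma~3.3]{ST} satisfy $\epsilon_{i+1}-1\leq(\epsilon_i-1)/2$, so the corresponding gap obtained there is $O(2^{-n})$.

The order $n^{-4}$ cannot be improved in case (a). On $\Hs=\mathbb{R}^2$, let $Q$ be the rotation by $\pi/2$ and let $A_i=LQ$ for $i<n$. Let $A_n$ be the normal cone to $\{0\}$, which is $\mu$-strongly monotone for every $\mu>0$. Then $\TMT(0)=0$. For a unit vector $e$, put
$$x_i:=\min\{i,n-i\}\,e\quad(1\leq i\leq n),\qquad z_i:=x_i+LQ(x_1+\dots+x_i)\quad(1\leq i<n).$$
Since $A_n(0)=\Hs$, Lemma~\ref{lem:sums} shows that $\bx$ is the shadow of $\bz$. Every $\langle a_j,x_j\rangle$ vanishes, so \eqref{eq:identity} gives
$$\|\bz\|^2-\|\TMT(\bz)\|^2=\gamma(1-\gamma)\|\bd\|^2+\gamma\leq n.$$
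On the other hand, $\|z_i\|\geq Li^2/2$ for $i\leq n/2$, whence $\|\bz\|^2\geq L^2\lfloor n/2\rfloor^5/20$. Every Lipschitz constant $\ell$ of $\TMT$ therefore satisfies $1-\ell^2\leq20n/(L^2\lfloor n/2\rfloor^5)$.
\end{remark}

\section{Conclusions}\label{s:conclusions}
Once the resolvent steps are written as the partial sums \eqref{eq:sums}, the linear convergence theorem of Simi and Tam follows from one summation by parts and an elementary error bound. The proof treats their two sets of hypotheses together and requires only the sum of the operators to be strongly monotone. In Example~\ref{ex:pd}, it is thus enough that $\sum_if_i$ and $\sum_ig_i^*$, rather than $f_n$ and $g_n^*$, be strongly convex.

We have not optimized the constant $\beta$ in Theorem~\ref{thm:main}, and Remark~\ref{rem:order} concerns only the order in $n$ of a single step. The question of tight convergence rates, raised in \cite{ST}, is not settled here.

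\end{document}
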